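# Small noise analysis for the L-curve in fractional Sobolev space regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an oracle hyper-parameter, every over-smoothing fractional Sobolev norm gives Tikhonov regularization the optimal rate in the small noise limit. We ask which of these norms remain good when the hyper-parameter is the point of maximal curvature of the L-curve. We answer this for polynomial spectral decay and discretized white noise. Under mesh refinement at a fixed, moderate noise energy, the L-curve estimator converges if and only if the regularization path leaves the true solution within $45^\circ$ of the direction to the origin. No over-smoothing norm passes this test. When the $L^2$-norm passes it strictly, the L-curve attains that norm's oracle rate, with an explicit constant. When the noise energy vanishes, we find the order of the selected hyper-parameter. At most one smoothness parameter, given by a formula, then yields the optimal rate.

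**Keywords:** ill-posed inverse problem, L-curve, fractional Sobolev space, Tikhonov regularization, small noise

## 1 Introduction

Consider recovering $\phi_*$ from data $y=L\phi_*+\sigma\dot W$, where $L$ is a compact linear operator and $\dot W$ is white noise. Let $\mathcal E$ be the least squares loss and $\mathcal L=L^*L$ the normal operator. Lang and Lu [7] study the estimators

$$
\widehat\phi^s_\lambda=\operatorname*{argmin}_{\phi}\ \mathcal E(\phi)+\lambda\|\phi\|_{H_G^s}^2,\qquad \|\phi\|_{H_G^s}=\|\mathcal L^{-s/2}\phi\|,\quad s\ge0 .
$$

They prove that, with the oracle $\lambda$, all $s$ above a threshold give the same optimal rate as $\sigma\to0$. Their experiment with the L-curve looks different. There $s=0$ selects too small a hyper-parameter, $s=2$ is unstable, and only $s=1$ follows the oracle.

The norm enters the L-curve method twice: it defines the estimator, and it is the vertical axis of the plot. This raises a question that oracle rates cannot settle: *for which $s$ does the corner of the L-curve find the oracle?*

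The horizontal axis is the value of the loss, which is infinite under white noise. Hence the answer must involve the number $m$ of measurements, and it does so through the noise energy $\delta^2=m\sigma^2$. We obtain three results.

- We prove a *$45^\circ$ criterion* for fixed $\delta$ and $m\to\infty$ (Theorem 3.2). Below an explicit bound on $\delta$, the L-curve estimator converges exactly when
$$\|\phi_*\|_{H_G^s}\|\phi_*\|_{H_G^{3s+2}}\le\sqrt2\,\|\phi_*\|_{H_G^{2s+1}}^2<\infty .$$
This is the limit in which the L-curve is known for failing to converge [10]. Yet in the example of [7] with $s=0$, its squared error is asymptotically within $0.6\%$ of the oracle's.
- We find the *order of the selected hyper-parameter* when $\delta\to0$ and $\phi_*\in H_G^s$ (Theorem 3.3). Four scales compete, and the same angle decides which of them are relevant.
- We show that *at most one value $s=s_L$* gives the optimal rate (Corollary 3.4). Among the over-smoothing norms, the L-curve under-regularizes for $s<s_L$ and over-regularizes for $s>s_L$.

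**Notations.** We write $\|\cdot\|$ for the norm of the solution space $L^2_\rho$. The relation $f\sim g$ means $f/g\to1$. The relations $f\lesssim g$ and $f\asymp g$ are one- and two-sided bounds, valid for small $\sigma$, with constants independent of $\sigma$ and $\lambda$.

**Related works.** The *L-curve criterion* was developed in [3, 4]. Hanke [2] constructed an example in which it selects a hyper-parameter that vanishes too fast. Vogel [10] proved non-convergence for a class of problems in a semi-discrete stochastic setting. The limit in Theorem 3.2 is his, and part (a) of that theorem is of the same kind as his result. Kindermann and Raik [6] prove convergence rates for a simplified rule that drops terms from the curvature, and they remark that the original rule seems inaccessible to their analysis. We treat the original rule, and the dropped terms are what produce the angle. We know of no earlier convergence criterion for it in Vogel's limit.

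On the side of *regularization norms*, over-smoothing goes back to Natterer [9], fractional Tikhonov filters appear in [5], and the case $s=1$ is the adaptive RKHS method of [8]. The small noise rates in [7, 12] use the oracle hyper-parameter. Other selection rules, such as unbiased risk estimation, satisfy oracle inequalities [1]. Our proofs adapt the scheme of [7, 11], which reduces an optimization over $\lambda$ to an equation between series.

## 2 The L-curve for fractional Sobolev space regularization

### 2.1 Discretized linear inverse problems

Let $(\lambda_i,\psi_i)$ be the positive eigenvalues of $\mathcal L$, in descending order, and their orthonormal eigenfunctions. Fix a nonzero $\phi_*=\sum_ic_i\psi_i\in L^2_\rho$. We observe the first $m$ singular coefficients of the data,

$$
y_i=g_i+\sigma\xi_i,\qquad g_i=\lambda_i^{1/2}c_i,\qquad 1\le i\le m,
$$

with $\xi_i$ independent standard Gaussians. This is the spectral counterpart of $m$ point measurements, each with noise of standard deviation $\delta=\sqrt m\,\sigma$. We use one sequence $(\xi_i)$ for all $\sigma$ and prove almost sure statements. They hold in probability under any other coupling.

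**Assumption 2.1.** The eigenvalues satisfy $\lambda_i\sim Ai^{-\theta}$ with $A>0$ and $\theta>1$. As $\sigma\to0$, we have $m\to\infty$ and $\lambda_m=o(\delta^2)$.

The last condition says that regularization is needed: the unregularized estimator has variance $\sigma^2\sum_{i\le m}\lambda_i^{-1}\asymp\delta^2/\lambda_m\to\infty$. The assumption is in force throughout. Set

$$
\beta=1+\frac1\theta,\qquad \nu=\frac{1}{\theta(s+1)}\in(0,1),\qquad \mu_i=\lambda_i^{s+1},\qquad w_i=\frac{\mu_i}{\mu_i+\lambda}.
$$

With the loss $\mathcal E(\phi)=\sum_{i\le m}(\lambda_i^{1/2}\langle\phi,\psi_i\rangle-y_i)^2$, the estimator is $\widehat\phi_\lambda^s=\sum_{i\le m}w_i\lambda_i^{-1/2}y_i\psi_i$. As in [7], the oracle $\lambda_*$ minimizes

$$
e(\lambda;s)=B(\lambda)+\sigma^2\sum_{i\ge1}\frac{w_i^2}{\lambda_i},\qquad B(\lambda)=\sum_{i\ge1}(1-w_i)^2c_i^2 .
$$

### 2.2 The corner of the L-curve

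Define

$$
R=\sum_{i\le m}(1-w_i)^2y_i^2,\qquad S_k=\sum_{i\le m}\frac{\mu_iy_i^2}{(\mu_i+\lambda)^{k+1}},\quad k=1,2,3 .
$$

Then $R=\mathcal E(\widehat\phi^s_\lambda)$ and $S_1=\|\widehat\phi^s_\lambda\|_{H_G^s}^2$.

**Definition 2.2 (L-curve estimator).** Let $\kappa(\lambda)$ be the signed curvature of $\lambda\mapsto(\log R,\log S_1)$, positive where the curve is convex. Let $\widehat\lambda$ be any maximizer of $\kappa$ on $[\mu_m,\mu_1]$, and set $\widehat\phi^s=\widehat\phi^s_{\widehat\lambda}$.

Plotting norms instead of their squares does not change $\widehat\lambda$.

Let $\bar R$ and $\bar S_k$ denote the series above with $y_i$ replaced by $g_i$, summed over all $i\ge1$. Put

$$
M_k=\bar S_k(0+)=\sum_{i\ge1}g_i^2\mu_i^{-k}=\|\phi_*\|^2_{H_G^{k(s+1)-1}}\in(0,\infty].
$$

**Definition 2.3 (Departure angle).** If $M_3<\infty$, define $\alpha_s\in[0^\circ,90^\circ)$ by $\cos\alpha_s=M_2/\sqrt{M_1M_3}$. Otherwise, set $\alpha_s=90^\circ$.

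When $M_3<\infty$, the noiseless regularization path is $\phi_*-\lambda\mathcal L^{-(s+1)}\phi_*+o(\lambda)$ in $H_G^s$. Thus $\alpha_s$ is the $H_G^s$-angle between this path and the segment from $\phi_*$ to the origin. The condition $\alpha_s<45^\circ$ defines an open cone in $H_G^{3s+2}$ that contains every $\psi_i$.

## 3 Small noise analysis for L-curve estimators

For statements about rates, we use the smoothness class of [7].

**Assumption 3.1 ($r$-smoothness).** We have $|c_i|\asymp\lambda_i^r$ with $r>\frac{\beta-1}2$.

Under this assumption, set

$$
\omega=\frac{2r+2-\beta}{s+1},
$$

so that $M_k<\infty$ exactly when $\omega>k$. By [7], the oracle error has the optimal order $\sigma^{2-2\beta/(2r+1)}$ for all $s>r-\frac{\beta+1}2$. These are the *over-smoothing* values of $s$.

### 3.1 Fixed noise energy: the $45^\circ$ criterion

The first theorem does not need Assumption 3.1. Let

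$$
J_k=A^{1/\theta}\,\nu\,\Gamma(k+\nu)\Gamma(1-\nu)/k!\,.
$$

**Theorem 3.2 (Convergence under mesh refinement).** Fix $\delta>0$ and let $\sigma=\delta/\sqrt m$ with $m\to\infty$. The following hold almost surely.

(a) If $\alpha_s>45^\circ$, then $\liminf\widehat\lambda>0$ and $\liminf\|\widehat\phi^s-\phi_*\|>0$.

(b) If $\alpha_s\le45^\circ$ and $\delta^2\le M_1^3/(4\mu_1M_2^2)$, then $\|\widehat\phi^s-\phi_*\|\to0$.

(c) If the hypotheses of (b) hold and $\alpha_s<45^\circ$, then

$$
\widehat\lambda\sim\Big(\frac{J_3\,\sigma^2}{M_3\cos2\alpha_s}\Big)^{\frac1{3+\nu}},\qquad \|\widehat\phi^s-\phi_*\|^2\asymp\sigma^{\frac{4(s+1)}{3s+2+\beta}} .
$$

For $s=0$ this is the oracle rate. More precisely,

$$
\frac{\widehat\lambda}{\lambda_*}\to\chi:=\Big(\frac{1+\beta}{3\cos2\alpha_0}\Big)^{\frac1{2+\beta}},\qquad
\frac{\|\widehat\phi^0-\phi_*\|^2}{e(\lambda_*;0)}\to\frac{\beta\chi^2+2\chi^{-\beta}}{\beta+2}. \tag{3.1}
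$$

Under Assumption 3.1, convergence requires $\omega>3$, that is, $s<\frac23\big(r-\frac{\beta+1}2\big)$. Therefore *no over-smoothing norm converges in this limit*.

### 3.2 Vanishing noise energy: convergence rate

Now let $\delta\asymp\sigma^\tau$ with $0<\tau<1/\beta$. The upper bound on $\tau$ is equivalent to $\lambda_m=o(\delta^2)$. Define four scales:

$$
\Lambda_1=\delta^2,\qquad \Lambda_2=(\sigma^2\delta^4)^{\frac1{4+\nu}},\qquad \Lambda_3=\delta^{\frac4{4-\min\{\omega,3\}}},\qquad \Lambda_4=\sigma^{\frac2{3+\nu}} .
$$

**Theorem 3.3 (Order of the selected hyper-parameter).** Under Assumption 3.1, the following hold almost surely as $\sigma\to0$.

(a) If $\omega<1$, then the maximal curvature stays bounded and $\widehat\lambda\gtrsim\delta^{2/\omega}$.

(b) If $\omega\ge1$ and $\alpha_s>45^\circ$, then $\widehat\lambda\asymp\min\{\Lambda_1,\max\{\Lambda_2,\Lambda_3\}\}$. For $\omega\in\{1,2,3\}$, this holds up to a power of $\log(1/\sigma)$.

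(c) If $\alpha_s<45^\circ$, then $\widehat\lambda\asymp\min\{\Lambda_1,\Lambda_2,\Lambda_4\}$.

The error at $\widehat\lambda$ can then be read from Lemma 3.6(b),(e) below. Comparing it with the optimal rate singles out

$$
s_L=\max\Big\{\tau(2r+1),\ \frac{(1+2\tau)(2r+1)+1-\beta}{4}\Big\}-1 .
$$

**Corollary 3.4 (At most one optimal norm).** In the setting of Theorem 3.3, the following hold almost surely.

(a) If $s\ne s_L$ or $s<r-\frac{\beta+1}2$, then $\|\widehat\phi^s-\phi_*\|^2\gtrsim\sigma^{2-\frac{2\beta}{2r+1}-\epsilon}$ for some $\epsilon>0$.

(b) If $s=s_L\ge r-\frac{\beta+1}2$, then $\|\widehat\phi^s-\phi_*\|^2\asymp\sigma^{2-\frac{2\beta}{2r+1}}$. When $s_L$ equals $r-\frac{\beta+1}2$ or $r-\frac\beta2$, this holds up to a power of $\log(1/\sigma)$.

(c) For over-smoothing $s$, the ratio $\widehat\lambda/\lambda_*$ tends to $0$ if $s<s_L$ and to $\infty$ if $s>s_L$.

### 3.3 Proofs of the main results

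We proceed in three steps.

- *Step 1:* Derive an equation for the corner.
- *Step 2:* Estimate the random series in it, uniformly in $\lambda$.
- *Step 3:* Locate the global maximum of the curvature and solve the equation there.

Step 1 uses the ratios

$$
a=\frac{2\lambda S_2}{S_1},\qquad q=\frac{\lambda S_1}{R},\qquad v=aq,\qquad u=1-a-v,\qquad h=\frac{\lambda S_3}{S_2}.
$$

A dot denotes $d/d\log\lambda$. Formula (3.2) is classical [3, 6]. What we need in addition is its derivative.

**Lemma 3.5 (Corner equation).** We have $\dot q=qu$ and

$$
\kappa=\frac{qu}{a(1+q^2)^{3/2}}\le\min\Big\{\frac qa,\ \frac1{a+v},\ \frac25\Big(\frac1a-1\Big)_+\Big\}. \tag{3.2}
$$

Moreover, $\dot\kappa$ has the sign of

$$
h-\frac{q^2u^2}{1+q^2}-(a+v)\Big(1-\frac{a+2v}3\Big). \tag{3.3}
$$

The same holds for the curvature $\bar\kappa$ of the curve obtained by replacing $(R,S_k)$ with $(\delta^2+\bar R,\bar S_k)$.

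**Proof.** Both versions satisfy $R'=2\lambda S_2$ and $S_k'=-(k+1)S_{k+1}$. Hence

$$
\dot R=vR,\qquad \dot S_1=-aS_1,\qquad \dot q=qu,\qquad \dot a=a(1-3h+a).
$$

The curve has slope $-1/q$ and second derivative $u/(qv)$, which gives the formula for $\kappa$. The bounds follow from $u\le1-a$, together with $q(1+q)\le(1+q^2)^{3/2}$ and $q\le\frac25(1+q^2)^{3/2}$.

Since $u/a=1/a-1-q$, differentiation gives

$$
\dot\kappa=\frac{q}{a(1+q^2)^{3/2}}\Big[3h-\frac{3q^2u^2}{1+q^2}+u^2-1-a-vu\Big].
$$

Finally, $u^2-1-a-vu=-(a+v)(3-a-2v)$. ∎

For Step 2, let $\ell(\lambda)=\log(e\mu_1/\lambda)$ and $\eta=\sigma^2\lambda^{-2-\nu}$. Under Assumption 3.1, let $\Phi_k(\lambda)$ equal $\lambda^{\omega-k}$, $\ell(\lambda)$ or $1$ according as $\omega<k$, $\omega=k$ or $\omega>k$. The next lemma is proved in Appendix A.

**Lemma 3.6 (Series estimates).** Almost surely, the following hold as $\sigma\to0$, uniformly in $\lambda\in[\mu_m,\mu_1]$.

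(a) $R\asymp\delta^2+\bar R$ and $S_k\sim\bar S_k+\sigma^2V_k$, where $V_k=\sum_{i\le m}\mu_i(\mu_i+\lambda)^{-k-1}\asymp\lambda^{-k-\nu}$.

(b) $\|\widehat\phi^s_\lambda-\phi_*\|^2\asymp B(\lambda)+\sigma^2\lambda^{-\beta/(s+1)}$.

(c) If $\lambda/\mu_m\to\infty$, then $\lambda^2\eta=o(\delta^2)$, $R\sim\delta^2+\bar R$, and $\|\widehat\phi^s_\lambda-\phi_*\|^2\sim e(\lambda;s)$. If also $\lambda\to0$, then $V_k\sim J_k\lambda^{-k-\nu}$. The last relation also holds for the sum over all $i\geq 1$.

(d) If $\lambda/\mu_m$ stays bounded, then $\kappa(\lambda)<0$ for small $\sigma$.

(e) Under Assumption 3.1, we have $\bar S_k\asymp\Phi_k$, $\bar R\asymp\lambda^2\Phi_2$ and $1-h\gtrsim1$. Also $B(\lambda)\asymp\lambda^{\min\{2,(2r+1-\beta)/(s+1)\}}$, with an extra factor $\ell(\lambda)$ if $s=r-\frac{\beta+1}2$.

Step 3 needs one global fact: the limiting curve $\bar\kappa$ is most curved at its endpoint exactly under the angle condition. Set $\kappa_*=M_1^2/(2\delta^2M_2)$ if $M_2<\infty$, and $\kappa_*=0$ otherwise. In the first case, (3.2) gives $\bar\kappa(0+)=\kappa_*$.

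**Lemma 3.7 (The limiting curve).** If $\alpha_s>45^\circ$, then $\sup_{(0,\mu_1]}\bar\kappa>\kappa_*$. Under the hypotheses of Theorem 3.2(b), $\bar\kappa<\kappa_*$ on $(0,\mu_1]$.

**Proof.** All ratios in this proof refer to the limiting curve.

Suppose $\alpha_s>45^\circ$. If $M_2=\infty$, note that $q\le\delta^{-2}\sum_iw_i(1-w_i)g_i^2\to0$ as $\lambda\to0$. So $u=\dot q/q$ is positive somewhere, and there $\bar\kappa>0$. If $M_2<\infty$, then $q=O(\lambda)$ and $v=O(\lambda^2)$. Hence (3.3), divided by $\lambda$, tends to $M_3/M_2-2M_2/M_1\in(0,\infty]$. Thus $\bar\kappa$ increases strictly near $0$.

For the second claim, we may rescale $(\mu_i,\lambda)$ by one constant and $(g_i,\delta)$ by another, since this preserves the curvature and the hypotheses. So assume $M_1=M_2=1$. Then

$$
M_3\le2,\qquad \mu_1\ge1,\qquad \delta^2\le\frac1{4\mu_1},\qquad \kappa_*=\frac1{2\delta^2}.
$$

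*Case $\lambda\ge1/10$.* Since $\bar S_1\le(\mu_1+\lambda)\bar S_2$, the third bound in (3.2) gives $\bar\kappa<\mu_1/(5\lambda)\le2\mu_1\le\kappa_*$.

*Case $\lambda\le1/10$.* Put $x=1+2\lambda$. Jensen's inequality with the probability weights $g_i^2/\mu_i$ and $g_i^2/\mu_i^2$ gives

$$
\bar S_1\ge(1+\lambda)^{-2},\qquad \bar S_2\ge(1+M_3\lambda)^{-3}\ge x^{-3}.
$$

Integrating $\bar S_1'=-2\bar S_2$ then yields $\bar S_1\le(1+x^{-2})/2$. Therefore

$$
\bar S_1\Big(\frac{\bar S_1}{\bar S_2}-2\lambda\Big)_+\le\frac{1+x^{-2}}2\cdot\frac{x^3-x+2}2=1+\lambda^2\Big(x+2+\frac3x+\frac2{x^2}\Big)\le1+8\lambda^2,
$$

because the last bracket decreases on $[1,1.2]$.

Write $D=\delta^2+\bar R$, so that $\delta^2\le D\le\delta^2+\lambda^2\le0.26$. Since $\bar S_1^2\ge2/3$,

$$
D(1+q^2)^{3/2}\ge D+\frac{3\lambda^2\bar S_1^2}{2D}\ge\delta^2(1+15\lambda^2).
$$

By (3.2) and $u\le1-a$,

$$
\bar\kappa\le\frac{\bar S_1(\bar S_1/\bar S_2-2\lambda)_+}{2D(1+q^2)^{3/2}}\le\kappa_*\frac{1+8\lambda^2}{1+15\lambda^2}<\kappa_*.\qquad ∎
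$$

We will twice use the following form of the Cauchy–Schwarz inequality, for positive numbers:

$$
\frac{(x+x')^2}{y+y'}\le\frac{x^2}y+\frac{x'^2}{y'}. \tag{3.4}
$$

**Proof of Theorem 3.2.** By Lemma 3.6, $\kappa\to\bar\kappa$ uniformly on compact subsets of $(0,\mu_1]$. In particular, $\liminf\kappa(\widehat\lambda)\ge\sup\bar\kappa$.

*Part (a).* We claim that $\limsup\kappa(\lambda)\le\kappa_*$ along any sequence $\lambda\to0$ with $\lambda\ge\mu_m$. By Lemma 3.6(d), we may assume $\lambda/\mu_m\to\infty$. Then $R\to\delta^2$ and $\lambda^2\eta\to0$. By (3.2) and (3.4),

$$
\kappa\le\frac{S_1^2}{2RS_2}\le\frac{1+o(1)}{2\delta^2}\Big(\frac{\bar S_1^2}{\bar S_2}+O(\lambda^2\eta)\Big).
$$

This proves the claim if $M_2<\infty$. If $M_2=\infty$, then for every $n$ the Cauchy–Schwarz inequality gives

$$
\bar S_1\le\sum_{i\le n}\frac{g_i^2}{\mu_i}+\Big(\bar S_2\sum_{i>n}g_i^2\Big)^{1/2}.
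$$

Hence $\bar S_1^2/\bar S_2\to0$, and the claim again follows.

Lemma 3.7 now forces $\liminf\widehat\lambda>0$. The error stays bounded below by Lemma 3.6(b).

*Part (b).* By Lemma 3.7, $\widehat\lambda\to0$ and $\liminf\kappa(\widehat\lambda)\ge\kappa_*>0$. By Lemma 3.6(d), $\widehat\lambda/\mu_m\to\infty$. From now on we evaluate everything at $\lambda=\widehat\lambda$. We have $R\to\delta^2$, so

$$
\liminf S_1^2/S_2\ge M_1^2/M_2. \tag{3.5}
$$

Now $S_2\asymp1+\eta$, while $S_1^2\asymp1+(\lambda\eta)^2=1+o(\eta)$ because $\lambda^2\eta\to0$. So (3.5) gives $\eta=O(1)$, and hence $S_1\to M_1$. Then (3.5) and $\bar S_2\to M_2$ give $S_2\to M_2$.

Since $\beta/(s+1)\le1+\nu$, the squared error is at most of order $B(\lambda)+\lambda\eta$, which tends to $0$.

*Part (c).* The maximizer is interior, so (3.3) vanishes. Here $a\sim2\lambda M_2/M_1$, $q=O(\lambda)$ and $v=O(\lambda^2)$. Thus $h\sim a$, that is, $S_3\to2M_2^2/M_1$. By Lemma 3.6(a),(c),

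$$
J_3\sigma^2\lambda^{-3-\nu}\to\frac{2M_2^2}{M_1}-M_3=M_3\cos2\alpha_s .
$$

This gives the formula for $\widehat\lambda$.

Since $2s+2\le3s+2$, we have $B(\lambda)\sim\lambda^2\|\phi_*\|_{H_G^{2s+2}}^2$. The variance term is of order $\lambda^{3-1/(s+1)}\lesssim\lambda^2$. So the squared error is of order $\lambda^2$, as claimed.

For $s=0$, we have $\beta=1+\nu$ and $e(\lambda;0)\sim M_3\lambda^2+J_1\sigma^2\lambda^{-\beta}$ as $\lambda\to0$. Hence

$$
\lambda_*^{2+\beta}\sim\frac{\beta J_1\sigma^2}{2M_3}=\frac{J_2\sigma^2}{M_3},
$$

and at $\lambda_*$ the two terms of $e$ are asymptotically in the ratio $\beta:2$. As $J_3/J_2=(1+\beta)/3$, we obtain (3.1). ∎

**Proof of Theorem 3.3.** Lemma 3.6 gives

$$
S_1\asymp\Phi_1+\lambda\eta,\quad S_2\asymp\Phi_2+\eta,\quad S_3\asymp\Phi_3+\eta/\lambda,\quad R\asymp\delta^2+\lambda^2\Phi_2. \tag{3.6}
$$

*Part (a).* Here $a\asymp1$ on the whole range, so (3.2) gives $\kappa\lesssim\min\{1,q\}$. Also,

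$$
q\asymp\frac{\lambda^\omega+\lambda^2\eta}{\delta^2+\lambda^\omega},\qquad \mu_m^\omega=\lambda_m^{2r+2-\beta}=o(\delta^2).
$$

Fix $t_0\in(0,1)$. For $\lambda=t\delta^{2/\omega}$ with $t\in[t_0,1]$, Lemma 3.6(c) yields $q\asymp t^\omega$, with constants independent of $t_0$. Choose $t_0$ so small that $\log q$ increases by at least $1$ over this interval. At some point of the interval, $u=\dot q/q\ge1/\log(1/t_0)$, and there $\kappa\gtrsim1$.

Hence $\kappa(\widehat\lambda)\gtrsim1$, which implies $q(\widehat\lambda)\gtrsim1$. By Lemma 3.6(c),(d), the term $\lambda^2\eta$ is $o(\delta^2)$ at $\widehat\lambda$. So $\widehat\lambda^\omega\gtrsim\delta^2$.

*Reduction for $\omega\ge1$.* In this case $\lambda\Phi_2=o(\Phi_1)$ as $\lambda\to0$. Consider the test point $\lambda=\delta^2/\Phi_1(\delta^2)$. Since $\tau(1+\nu)\le\tau\beta<1$, it satisfies $\lambda\eta\to0$ and $\lambda/\mu_m\to\infty$. By (3.6), $q\asymp1$ and $a\to0$ there. Therefore $\kappa(\widehat\lambda)\to\infty$.

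From now on let $\lambda=\widehat\lambda$. By (3.2), $a+v\to0$ and $a=o(q)$, so that $v=o(q^2)$. In view of (3.6), $a\to0$ implies

$$
\lambda\eta=o(\Phi_1),\qquad S_1\sim\bar S_1 .
$$

Likewise, $v\to0$ implies $\lambda^2\Phi_2=o(\delta^2)$. Thus $\lambda\to0$ and $R\asymp\delta^2$. By Lemma 3.6(d), the maximizer is interior.

Since (3.3) vanishes and $1-h\gtrsim1$, the ratio $q$ is bounded, and

$$
h\sim\frac{q^2}{1+q^2}+a,\qquad q\asymp\frac{\lambda\Phi_1}{\delta^2}. \tag{3.7}
$$

*Part (b).* By (3.4),

$$
\frac ah=\frac{2S_2^2}{S_1S_3}\le(2+o(1))\frac{\bar S_2^2}{\bar S_1\bar S_3}+O\Big(\frac{\lambda\eta}{\Phi_1}\Big)\longrightarrow2\cos^2\alpha_s<1 .
$$

For $\omega>3$, the limit follows from $\bar S_k\to M_k$. For $1\le\omega\le3$, it follows from $\Phi_2^2=o(\Phi_1\Phi_3)$. So (3.7) reduces to $q^2\asymp h$. As $\lambda\Phi_3\lesssim\Phi_2$, this reads

$$
\frac{\lambda^2\Phi_1^2}{\delta^4}\asymp\min\Big\{1,\frac{\max\{\lambda\Phi_3,\eta\}}{\Phi_2}\Big\}.
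$$

Factors $\ell(\lambda)\lesssim\log(1/\sigma)$ occur only for $\omega\in\{1,2,3\}$, and we suppress them. If $\omega\le2$, the right side is of order $1$, so $\lambda\asymp\Lambda_1$. This agrees with the claim, since then $\Lambda_3\gtrsim\Lambda_1$. If $\omega>2$, dividing by the left side gives

$$
1\asymp\min\Big\{(\Lambda_1/\lambda)^2,\ \max\big\{(\Lambda_2/\lambda)^{4+\nu},(\Lambda_3/\lambda)^{4-\min\{\omega,3\}}\big\}\Big\},
$$

which proves (b).

*Part (c).* Now every $\Phi_k$ equals $1$. By (3.7), $h\ge(1+o(1))a$. This implies $\liminf S_3\ge2M_2^2/M_1>M_3$, so $\eta\gtrsim\lambda$. Consequently $h\asymp\min\{1,\eta\}$.

Also $a\asymp\lambda+\lambda\eta$, where $\lambda\eta=o(h)$. Thus (3.7) becomes $\min\{1,\eta\}\asymp\max\{\lambda^2/\delta^4,\lambda\}$. Equivalently,

$$
1\asymp\min\big\{(\Lambda_1/\lambda)^2,\ (\Lambda_2/\lambda)^{4+\nu},\ (\Lambda_4/\lambda)^{3+\nu},\ 1/\lambda\big\}.
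$$

Since $\lambda\to0$, part (c) follows. ∎

**Proof of Corollary 3.4.** Put $z=s+1$. If $s<r-\frac{\beta+1}2$, Lemma 3.6(b),(e) bound the squared error below by a multiple of $\sigma^{2-2\beta/(2z+\beta)}$, for every $\lambda$. This is polynomially worse than optimal, because $2z+\beta<2r+1$.

Let $s\ge r-\frac{\beta+1}2$. Then $\omega\le2+1/z\le3$, so $\alpha_s=90^\circ$. At $\lambda\asymp\sigma^{2zx}$, the squared error is of order

$$
\sigma^{2x(2r+1-\beta)}+\sigma^{2-2\beta x},
$$

up to a logarithm when $s=r-\frac{\beta+1}2$. It has the optimal exponent exactly when $x=1/(2r+1)$, which is the oracle's value.

If $\omega\ge1$, Theorem 3.3(b) shows that $\widehat\lambda$ corresponds to

$$
x=\max\Big\{\frac\tau z,\ \min\Big\{\frac{1+2\tau}{4z+\beta-1},\ \frac{2\tau}{4z-2r-2+\beta}\Big\}\Big\}.
$$

All three fractions decrease strictly in $z$. The first equals $1/(2r+1)$ at $z=\tau(2r+1)$. The other two both do so at $4z=(1+2\tau)(2r+1)+1-\beta$. Hence $x-1/(2r+1)$ has the sign of $s_L-s$.

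Finally, $\tau<1/\beta$ and $2r+1>\beta$ give $\tau(2r+1)<2r+2-\beta$. It follows that $\omega>1$ at $s=s_L$. So $\omega<1$ implies $s>s_L$. In that case Theorem 3.3(a) gives $\widehat\lambda\gtrsim\sigma^{2zx}$ with $x=\tau/(2r+2-\beta)<1/(2r+1)$, and the bias is polynomially too large.

At $s=s_L$, logarithms can enter only through $s=r-\frac{\beta+1}2$ or through $\omega=2$, that is, $s=r-\frac\beta2$. ∎

## 4 Example

We apply the theorems to the Fredholm equation in [7, Sect. 4.2]. Its eigenvalues are proportional to $(i^2\pi^2-4)^{-2}$, so $\beta=5/4$. We take $|c_i|=\lambda_i^{3/2}$, that is, $r=3/2$. The over-smoothing threshold is $3/8$, and the optimal squared error is of order $\sigma^{11/8}$.

### 4.1 Rates under vanishing noise energy

Here $s_L=\max\{4\tau,\ 2\tau+\frac{15}{16}\}-1$. For $\tau=1/2$, that is, $m\asymp1/\sigma$, we get $s_L=1$. Theorem 3.3 gives the following orders.

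| $s$ | $\widehat\lambda$ | $\lambda_*$ | L-curve squared error | oracle squared error |
|---|---|---|---|---|
| 0 | $\sigma$ | $\sigma^{8/13}$ | $\sigma^{3/4}$ | $\sigma^{16/13}$ |
| 1 | $\sigma$ | $\sigma$ | $\sigma^{11/8}$ | $\sigma^{11/8}$ |
| 2 | $\sigma$ | $\sigma^{3/2}$ | $\sigma^{11/12}$ | $\sigma^{11/8}$ |

As in the experiment of [7], $s=0$ under-regularizes and $s=1$ beats both neighbors. That experiment uses a fixed mesh, so the comparison is qualitative.

### 4.2 Rates under fixed noise energy

In this limit the ranking changes. Convergence requires $s<1/4$, so both $s=1$ and $s=2$ fail to converge.

For $s=0$, the moment $M_k$ equals $\lambda_1^{4-k}\sum_i(\lambda_i/\lambda_1)^{4-k}$. For $k=1,2,3$, these sums are approximately $1.00002$, $1.00077$ and $1.0349$. Hence $\alpha_0\approx10.3^\circ$.

The noise condition of Theorem 3.2(b) holds whenever $\delta\le0.49\,\|L\phi_*\|$. By (3.1), $\widehat\lambda/\lambda_*$ tends to about $0.93$, and the ratio of the squared error to the oracle's tends to about $1.006$.

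## 5 Limitations

The analysis assumes spectral truncation and polynomial decay of the eigenvalues. Under exponential decay, the noise terms do not concentrate, and Lemma 3.6 fails.

We give no rate at $\alpha_s=45^\circ$, and only a lower bound on $\widehat\lambda$ when $\omega<1$. The constant in the noise condition of Theorem 3.2(b) has not been optimized.

The results are asymptotic. Comparing $\Lambda_2$ with $\Lambda_4$ suggests that Theorem 3.2(c) sets in only once $\Lambda_4\lesssim\delta^4$, which takes a very fine mesh when $\delta$ is small.

Lastly, $s_L$ depends on the unknown $r$. Corollary 3.4 therefore describes what the L-curve does, but it does not provide a rule for selecting $s$.

## 6 Conclusion

Over-smoothing costs nothing in rate for the oracle, but the L-curve is far more selective. When the noise energy vanishes polynomially, at most one fractional Sobolev norm retains the optimal rate. When it is fixed and moderate, convergence is decided by a single angle. Over-smoothing then always fails, while the $L^2$-norm attains its oracle rate on an open cone of solutions.

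## Appendix A Technical proofs

**Lemma A.1 (Uniform bound for random series).** Let $\zeta_i$ be independent and centered, with bounded variances. Let $f_i\in C^1((0,\mu_1])$ satisfy $|\lambda f_i'|\le C|f_i|$ and $0<F(\lambda):=\sum_{i\ge1}f_i(\lambda)^2<\infty$. Then there is an almost surely finite $K$ such that

$$
\Big|\sum_{i\le m}f_i(\lambda)\zeta_i\Big|\le K\,\ell(\lambda)F(\lambda)^{1/2}\qquad\text{for all }m\ge1\text{ and }\lambda\in(0,\mu_1].
$$

**Proof.** Denote the sum by $Z_m(\lambda)$. Let $t_j=2^{-j}\mu_1$ and $I_j=[t_{j+1},t_j]$. On $I_j$, we have $F\asymp F(t_j)$ and

$$
|Z_m(\lambda)|\le|Z_m(t_j)|+\int_{I_j}|Z_m'(t)|\,dt .
$$

Let $U_j=\sup_m\sup_{I_j}Z_m^2$. Doob's $L^2$ inequality, applied to $Z_m(t_j)$ and to each $Z_m'(t)$, gives $\mathbb E\,U_j\lesssim F(t_j)$. Hence $\sum_{j\ge0}(1+j)^{-2}U_j/F(t_j)$ has finite expectation, and it is finite almost surely. ∎

**Proof of Lemma 3.6.** Put $p=1/\nu>1$ and $z=s+1$, so that $\mu_i\sim A^zi^{-p}$. We first record that

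$$
\lambda^2\eta=\sigma^2\lambda^{-\nu}\asymp\delta^2(\mu_m/\lambda)^\nu. \tag{A.1}
$$

*Deterministic sums.* Let $W_i$ be one of the weights

$$
w_i(1-w_i)^k\ \ (k=1,2,3),\qquad w_i^2(1-w_i)^2,\qquad \lambda^{1/z}w_i^2/\lambda_i=w_i^{2-1/z}(1-w_i)^{1/z}.
$$

Each satisfies $0<W_i\le\min\{1,\mu_i/\lambda\}$ and $|\lambda W_i'|\lesssim W_i$. Choose $n\le m$ with $\mu_{n+1}\le\lambda\le\mu_n$. Then $n\asymp\lambda^{-\nu}$, and $W_i\asymp1$ for $n/2\le i\le n$. Hence

$$
\sum_{i\le m}W_i\asymp\sum_{i\ge1}W_i\asymp\lambda^{-\nu},\qquad \sum_{i>m}W_i\lesssim\lambda^{-\nu}(\mu_m/\lambda)^{1-\nu}. \tag{A.2}
$$

Next, $\sum_{i>m}g_i^2\le\lambda_m\|\phi_*\|^2=o(\delta^2)$. By (A.1),

$$
\sum_{i>m}W_ig_i^2\le\frac{\mu_m}{\lambda}\,o(\delta^2)=o(\sigma^2\lambda^{-\nu}). \tag{A.3}
$$

*Fluctuations.* Let $f_i$ and $F$ be as in Lemma A.1. Apply that lemma to $\sum f_iW_i^{1/2}\xi_i$ and to $\sum W_i(\xi_i^2-1)$. This gives

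$$
\Big|\sum_{i\le m}\big[(f_i+\sigma W_i^{1/2}\xi_i)^2-f_i^2-\sigma^2W_i\big]\Big|\lesssim K\ell(\lambda)\big(\sigma F^{1/2}+\sigma^2\lambda^{-\nu/2}\big).
$$

The right side is at most a constant times $K\ell(\lambda)\lambda^{\nu/2}(F+\sigma^2\lambda^{-\nu})$, and $\ell(\lambda)\lambda^{\nu/2}\to0$ as $\lambda\to0$. For $\lambda$ bounded away from $0$, the right side is $O(K\sigma)$ while $F$ is bounded below. Therefore the left side is

$$
o\big(F+\sigma^2\lambda^{-\nu}\big)\quad\text{uniformly in }\lambda. \tag{A.4}
$$

*Parts (a)–(c).* We have $\lambda^kS_k=\sum_{i\le m}w_i(1-w_i)^ky_i^2$. So (A.2)–(A.4) with $f_i=W_i^{1/2}g_i$ give the estimate for $S_k$.

For the error, use the last weight and $f_i=-\lambda^{1/(2z)}(1-w_i)c_i$, and note that $1/z+\nu=\beta/z$. Each unobserved mode $i>m$ contributes $c_i^2$. This exceeds $(1-w_i)^2c_i^2$ by a factor of at most $(1+\mu_m/\lambda)^2\le4$. With (A.2), this proves (b) and the statement about the error in (c).

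For $R$, note that $\ell(\lambda)\lesssim\log m$. By Lemma A.1, the cross term is

$$
2\sigma\sum_{i\le m}(1-w_i)^2g_i\xi_i=O(K\sigma\bar R^{1/2}\log m)=o(\delta^2+\bar R).
$$

Writing $(1-w_i)^2=1-w_i(2-w_i)$, the strong law of large numbers and Lemma A.1 give $\sum_{i\le m}(1-w_i)^2(\xi_i^2-1)=o(m)$. Thus

$$
R=\bar R+\sigma^2\sum_{i\le m}(1-w_i)^2+o(\delta^2+\bar R). \tag{A.5}
$$

The last sum is of order $m$, since $1-w_i\gtrsim1$ for $m/2\le i\le m$. It also equals $m-O(\lambda^{-\nu})$. Together with (A.1), this proves the claims about $R$.

As $\lambda\to0$, dominated convergence for Riemann sums gives

$$
\lambda^\nu\sum_{i\ge1}w_i(1-w_i)^k\to A^{1/\theta}\int_0^\infty\frac{x^{pk}}{(1+x^p)^{k+1}}\,dx=J_k .
$$

By (A.2), the terms with $i>m$ are negligible when $\lambda/\mu_m\to\infty$. This completes (c).

*Part (d).* Pass to a subsequence with $\lambda/\mu_m\to t\in[1,\infty)$. The signal parts of $\lambda S_1$, $\lambda^2S_2$ and $R$ are at most

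$$
\sum_i(1-w_i)g_i^2\le\sum_i(\lambda/\mu_i)^{1/z}g_i^2=\lambda^{1/z}\|\phi_*\|^2=o(\delta^2).
$$

Let $w(x)=1/(1+tx^p)$. By (a) and (A.5), these three quantities, divided by $\delta^2$, tend to the integrals over $[0,1]$ of $w(1-w)$, $w(1-w)^2$ and $(1-w)^2$.

The computation of $\dot q$ in Lemma 3.5 applies equally to these integrals. Hence $u\to tQ'(t)/Q(t)$, where

$$
Q(t)=\frac{\int_0^1w(1-w)\,dx}{\int_0^1(1-w)^2\,dx}=\frac{\int_0^{t^\nu}x^{-p}\,\varpi(x)\,dx}{\int_0^{t^\nu}\varpi(x)\,dx},\qquad \varpi(x)=\frac{x^{2p}}{(1+x^p)^2}.
$$

Since $x^{-p}$ is strictly decreasing, $Q'(t)<0$. So $u<0$, and hence $\kappa<0$, for small $\sigma$.

*Part (e).* We have $g_i^2\asymp i^{-1-p\omega}$. For $i\le n$, we also have $w_i\asymp1$ and $1-w_i\asymp\lambda/\mu_i$. So for every $j\ge0$ and $k\ge1$,

$$
\sum_{i\le n}w_i^j(1-w_i)^kg_i^2\asymp\lambda^k\sum_{i\le n}i^{-1+p(k-\omega)}\asymp\lambda^k\Phi_k,\qquad \sum_{i>n}g_i^2\asymp\lambda^\omega\lesssim\lambda^k\Phi_k .
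$$

This gives the orders of $\bar S_k$ and $\bar R$. The same computation with $c_i^2$ in place of $g_i^2$, and $(2r+1-\beta)/z$ in place of $\omega$, gives the order of $B$.

Finally,

$$
1-h=\frac{\sum_{i\le m}w_i^2(1-w_i)^2y_i^2}{\sum_{i\le m}w_i(1-w_i)^2y_i^2}.
$$

By (A.2)–(A.4), both sums are of order $\lambda^2(\Phi_2+\eta)$. ∎
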